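# Dropout after Training: Scaling Laws and Optimal Schedules for Infinitely Wide Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Which placement of a fixed dropout budget gives the lowest test error? We answer this for deep MLPs at the edge of chaos, trained by gradient descent on the squared loss in the infinite-width (tangent kernel) limit. Predictions are averaged over masks, dropout rates are at most $1/2$, and inputs lie on a sphere and satisfy a moment condition.

For weak dropout and large depth, the test errors of all schedules collapse onto one learning curve. The schedule only sets the units of data and time. At depth $L$, a single first-layer mask reaches any fixed accuracy with $O(1)$ examples and $O(L)$ steps, whereas every constant or increasing schedule given $n$ examples needs $\Omega(L)\,e^{\Omega(L/n)}$ steps.

For small budgets well above the scale at which dropout starts to matter, we find the unique asymptotically optimal profile. It depends on the universality class of the activation and not on the data. For smooth activations it concentrates at the input. For ReLU-like activations it rises linearly and then decays as the inverse cube of depth.

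## 1. Introduction

Dropout (Srivastava et al., 2014) is judged by the performance of a trained network on unseen data. Can mean-field theory tell us which layers should receive it? Building on Poole et al. (2016) and Schoenholz et al. (2017), Fernandez Sarmiento (2026) showed that smooth and kinked activations respond to dropout with different critical exponents. That paper proposed front-loading on the basis of a heuristic called regularization reach, and supported it with experiments. Its theory describes initialization, and it leaves the connection to generalization open. We establish this connection in the tangent kernel limit.

The mechanism is as follows. On a training set, the tangent kernel of a deep critical network has three parts: a constant, a kernel that does not depend on the schedule, and a diagonal term of relative size $\mu$. The diagonal lets gradient descent fit a label without changing any other prediction. The network therefore memorizes until it has about $\mu$ examples. Dropout shrinks $\mu$, because two passes on the same example no longer agree. We show that $\mu$ is of the order of the depth at which the accumulated dropout overtakes the remaining distance between distinct inputs. Masks beyond that depth change $\mu$ by at most a constant factor, yet they can slow training exponentially.

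Theorem 1 gives the limiting test error exactly. Theorem 2 determines $\mu$ up to constants for every schedule, which separates front-loaded from uniform dropout (Corollary 3). Theorem 4 solves the scheduling problem with the sharp constant, and the two activation classes turn out to have different optimal profiles.

Without dropout, the degeneration of the deep tangent kernel was studied by Hayou et al. (2019) and Xiao et al. (2020). The latter found that, on a fixed training set, the centered predictor at criticality decays like $1/L$. Terjék and González-Sánchez (2025) approximated the ReLU kernel by inverse cosine distances, a precursor of our function $\tau$. St-Arnaud et al. (2025) showed that expressivity survives when depth, sample size and stopping time grow together. That a diagonal spike acts as a ridge is also known (Bartlett et al., 2021; Haas et al., 2023). Rigorous analyses of dropout training include Mianjy and Arora (2020) for two-layer networks and Maass and Chizat (2026) for large ResNets. We know of no earlier determination of test error, or of its minimizer, over depth-dependent schedules.

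## 2. Mean-Field Background

**Network.** For a unit vector $x\in\mathbb R^d$ and $L$ hidden layers of width $N$, let

$$z^1=\sqrt{1-\sigma^2}\,W^1x+\sigma b^1,\qquad z^{\ell+1}=\frac{W^{\ell+1}\big(M^\ell\odot\phi(z^\ell)\big)}{\sqrt{\rho_\ell N}}+\sigma b^{\ell+1},$$

with scalar output $z^{L+1}$. All weights and biases start as independent standard Gaussians, and all are trained. The mask $M^\ell$ has independent Bernoulli$(\rho_\ell)$ entries. This is inverted dropout with the weight variance multiplied by $\rho_\ell$, which keeps the preactivation variance constant.

A *schedule* is any sequence $p_\ell=1-\rho_\ell\in[0,1/2]$. Its dropout field and accumulated field are

$$h_\ell=(1-\sigma^2)p_\ell,\qquad H_\ell=h_1+\dots+h_\ell .$$

**Activation.** We assume that $\phi$ is Lipschitz and $C^1$ outside a finite set. Absorbing the weight scale and the variance fixed point into $\phi$, we impose the edge-of-chaos conditions

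$$\sigma^2+\mathbb E\phi(g)^2=1,\qquad \mathbb E\phi'(g)^2=1,\qquad g\sim\mathcal N(0,1),$$

together with $\mathbb E\phi'(g)\ne0$. For standard Gaussians $g,g'$ of correlation $c$, put $F(c)=\sigma^2+\mathbb E\phi(g)\phi(g')$. By the Hermite expansion, $F$ is a power series with nonnegative coefficients, $F(1)=F'(1)=1$ and $F'(0)>0$. We assume

$$\psi(m):=F(1-m)-(1-m)\sim\kappa m^\delta\quad(m\to0),\qquad \kappa>0,\quad 1<\delta\le2,$$

and set $\theta=1/(\delta-1)$ and $\nu=1/(\theta+1)$. These are the exponents $\delta,\theta_{\rm rel},\nu_\rho$ of Fernandez Sarmiento (2026). Smooth activations such as tanh have $(\delta,\theta,\nu)=(2,1,\frac12)$. Kinked ones such as ReLU have $(\frac32,2,\frac13)$.

**Training.** We draw $n$ independent examples $(x_i,y_i)$ and take $T$ gradient steps of size $\eta$ on $\frac1{2n}\sum_i(z^{L+1}(x_i)-y_i)^2$. Masks are drawn afresh for every example at every step. Define $K_0(c)=\Theta_0(c)=c$ and

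$$K_\ell=\rho_\ell F(K_{\ell-1})+p_\ell\sigma^2,\qquad \Theta_\ell=K_\ell+\rho_\ell F'(K_{\ell-1})\,\Theta_{\ell-1}.\tag{1}$$

Let $c(x,x')=\sigma^2+(1-\sigma^2)\,x\cdot x'$. As $N\to\infty$, the mask-averaged prediction follows

$$f_{k+1}(x)=f_k(x)+\frac\eta n\sum_{i=1}^n\Theta_L(c(x,x_i))\big(y_i-f_k(x_i)-e_{k,i}\big).\tag{2}$$

Here $f_0$ is a centered Gaussian process with covariance $K_L(c(x,x'))$, and the mask noises $e_{k,i}$ are independent $\mathcal N(0,1-K_L(1))$ variables (App. A). All our results concern (2). We take $\eta\le1/\Theta_L(1)$. This is within a constant of the stability threshold, which is at most $2/\Theta_L(0)$ (see Proposition 6).

**Data.** The distribution of $(X,Y)$ is fixed, and $f^*(x)=\mathbb E[Y\mid X=x]$ is not constant. For an independent copy $X'$ of $X$, we assume

$$\mathbb EY^2<\infty,\qquad \mathbb E\,(1-|X\cdot X'|)^{-2/\theta}<\infty.\tag{3}$$

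Every bounded input density qualifies if $d\ge6$ (smooth class) or $d\ge4$ (kinked class). The excess test error is $\mathcal E=\mathbb E_X(f_T(X)-f^*(X))^2$.

The constants $C$, and those in $\lesssim$ and $\asymp$, depend only on the activation unless stated otherwise.

## 3. Learning Curves and Critical Scaling under Dropout

### 3.1 Scaling Collapse of the Test Error

The schedule-independent kernel comes from the function

$$\tau(c)=\lim_{\ell\to\infty}\frac{F^{\circ\ell}(c)-F^{\circ\ell}(0)}{F^{\circ(\ell+1)}(0)-F^{\circ\ell}(0)},\qquad |c|<1.\tag{4}$$

It solves Abel's equation $\tau(F(c))=\tau(c)+1$, so it measures correlation in units of layers. It is familiar as the generating function of the invariant measure of a critical branching process (Slack, 1968; Athreya and Ney, 1972).

Let $A$ be the integral operator with kernel $\tau(c(x,x'))$, compressed to mean-zero functions of $X$. It is compact, positive and injective (App. C). Denote its eigenvalues by $\lambda_j$ and the corresponding coefficients of $f^*-\mathbb EY$ by $f_j^*$. Define

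$$g_t(y)=\int_0^te^{-uy}\,du,\qquad \mathcal R(s,t)=\sum_j(f_j^*)^2\big(1-\lambda_j\,g_t(\lambda_j+1/s)\big)^2 .$$

The function $\mathcal R$ is strictly decreasing in both arguments, lies below $\operatorname{Var}f^*$, and tends to zero as $s,t\to\infty$.

Depth and schedule enter through a data scale $\mu$ and a time scale $\omega$:

$$\beta=\Theta_L(F(0))-\Theta_L(0),\qquad \mu=\frac{\Theta_L(1)-\Theta_L(0)}\beta,\qquad \omega=\frac{\Theta_L(1)}\beta .$$

Note that $\eta\beta T\le T/\omega$, with equality at the largest allowed step.

**Theorem 1 (scaling collapse).** *Let $L\to\infty$, with the schedule, $n$, $T$ and $\eta$ depending on $L$. Suppose that $n/\mu\to s\in[0,\infty]$ and $\eta\beta T\to t\in[0,\infty]$.*

*(i) If $s=0$ or $t=0$, then $\mathcal E\ge\operatorname{Var}f^*-o_P(1)$.*

*(ii) Suppose that $p_\ell\to0$ for each fixed $\ell$, and that $s,t$ are positive and not both infinite. Then, in probability,*

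$$f_T\to\mathbb EY+A\,g_t(A+1/s)(f^*-\mathbb EY)\ \text{ in }L^2,\qquad \mathcal E\to\mathcal R(s,t).$$

In this limit a schedule with smaller $\mu$ and $\omega$ is better for every target, input distribution and noise level at once.

### 3.2 Regularization Reach and Critical Exponents

Without dropout, distinct inputs have decorrelation of order $\ell^{-\theta}$ at depth $\ell$. Define the depth at which the accumulated field overtakes it:

$$\ell_*=\min\big(\{\ell\ge1:H_\ell\ge\ell^{-\theta}\}\cup\{L\}\big).$$

**Theorem 2 (scaling laws).** *For every depth and every schedule,*

$$\mu\asymp\ell_*,\qquad L\lesssim\omega\lesssim L\exp\Big(C\sum_\ell\ell^\theta p_\ell\Big).$$

*If $p_\ell$ is nondecreasing in $\ell$, then $\omega\gtrsim L\exp\big(L/(C\ell_*)\big)$.*

Under a budget and a per-layer cap, filling the earliest layers maximizes every $H_\ell$. The early step of Fernandez Sarmiento (2026) therefore minimizes $\mu$ up to a constant factor. Table 1 gives some examples.

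**Table 1.** Orders of magnitude at budget $H_L=B$, for $L^{-\theta}\le B\le(1-\sigma^2)/2$.

| Schedule | $\mu$, smooth | $\mu$, kinked | $\omega$ |
|---|---|---|---|
| No dropout | $L$ | $L$ | $L$ |
| Last half only | $L$ | $L$ | $\gtrsim L$ |
| Uniform | $(L/B)^{1/2}$ | $(L/B)^{1/3}$ | $\gtrsim L\exp\big((BL^\theta)^\nu/C\big)$ |
| First layer only | $B^{-1}$ | $B^{-1/2}$ | $L$ |

No tuning of the rate lets uniform dropout catch up.

**Corollary 3 (separation).** *Fix $0<\varepsilon<\operatorname{Var}f^*$. There are $p>0$ and $C_1$, depending only on $\varepsilon$, the activation and the data distribution, such that for all large $L$:*

*(i) A single mask of rate $p$ in the first layer achieves $\mathcal E\le\varepsilon$ with probability at least $0.9$, using at most $C_1$ examples and $C_1L$ steps.*

*(ii) Any nondecreasing schedule that achieves $\mathcal E\le\varepsilon$ with probability at least $0.1$ has*

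$$T\ge\frac L{C_1}\exp\Big(\frac L{C_1n}\Big).$$

*Proof.* For (i), choose finite $s,t$ with $\mathcal R(s,t)<\varepsilon$, and take $n=\lceil s\mu\rceil$, $T=\lceil t\omega\rceil$ and $\eta=1/\Theta_L(1)$. By Theorem 1(ii), the failure probability vanishes along every sequence with $p\to0$ and $L\to\infty$. Hence one small $p$ works for all large $L$. Theorem 2 gives $\mu\lesssim p^{-1/\theta}$ and $\omega\lesssim L$.

For (ii), Theorem 1(i) forces $n/\mu$ and $T/\omega$ to stay bounded away from zero. Now apply Theorem 2. ∎

### 3.3 Optimal Dropout Scheduling

We now fix only the total budget. For $0<q<1$ let

$$\mathcal H(q)=\theta\,\frac{q^{2-\delta}-q}{1-q}.$$

Define $q(u)$ and a cumulative profile $H^*$ on $u>0$ by

$$u=\int_0^{q(u)}\frac{dy}{(\mathcal H(y)-y)^\delta},\qquad H^*(u)=\mathcal H(q(u)),\tag{5}$$

and set $H^*(0)=0$. This function is nondecreasing and tends to $1$.

**Theorem 4 (optimal schedule).** *Let $L\to\infty$ and $B\to0$ with $BL^\theta\to\infty$, and put $\ell_0=\kappa^{-1}B^{-1/\theta}$. There is a constant $\mathcal M_\delta\in(0,\infty)$, with*

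$$\mathcal M_2=1,\qquad \mathcal M_{3/2}=\frac{3\sqrt3}4,$$

*such that the following hold for all sequences of schedules with $H_L\le B$.*

*(i) We have $\liminf\mu/\ell_0\ge\mathcal M_\delta$. Moreover $\mu/\ell_0\to\mathcal M_\delta$ if and only if $H_{\lfloor u\ell_0\rfloor}/B\to H^*(u)$ for every $u>0$.*

*(ii) If $n/\ell_0\to s_0\in(0,\infty)$, then for all deterministic choices of $T$ and $\eta$,*

$$\mathcal E\ge\mathcal R(s_0/\mathcal M_\delta,\infty)-o_P(1).$$

*This limit is attained exactly when the schedule has limiting profile $H^*$ and $\eta\beta T\to\infty$.*

*The schedule $H_\ell=BH^*(\ell/\ell_0)$ has $\omega\asymp L$ if $\delta=2$, and $\omega\lesssim L^C$ in general.*

For smooth activations $\mathcal H\equiv1$, so it is optimal to spend the whole budget on the first layer.

For kinked activations, writing $q=y^2$ gives

$$H^*=\frac{2y}{1+y},\qquad \frac{dH^*}{du}=\frac{y^{1/2}\,[(1-y)(2+y)]^{3/2}}{(1+y)^{7/2}}\sim\begin{cases}2u,&u\to0,\\[2pt] \frac{128}{27}u^{-3},&u\to\infty.\end{cases}$$

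The optimum is still front-loaded, since $\ell_0\ll L$, but its rate is not monotone. A first-layer mask has $\mu\sim2\ell_0$, so the optimum needs only $3\sqrt3/8\approx0.65$ times as much data. Informally, a kink makes $F''$ diverge at perfect alignment, so it pays to keep holding correlations away from that point.

The same analysis gives the value of an early step (App. D). Fix $f\in(0,1)$, and let the mean field satisfy $\bar h\to0$ and $L\bar h^\nu\to\infty$. Moving the budget into the first $fL$ layers gives

$$\mu_{\rm step}/\mu_{\rm uniform}\to f^{\nu}.\tag{6}$$

The correlation-length exponent $\nu$ is thus also a sample-complexity exponent.

## 4. Conclusions

In deep, infinitely wide critical networks, weak dropout improves generalization by shrinking the part of the tangent kernel that memorizes. Early masks achieve this at little cost in training time. A constant rate must trade data against an exponential slowdown. At a small fixed budget well above $L^{-\theta}$, the best profile is explicit and is determined by the universality class of the activation.

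## 5. Limitations

Width tends to infinity before depth, so the results cover neither feature learning nor finite-width corrections. We treat full-batch gradient descent on the squared loss, with variance-preserving dropout and mask-averaged predictions. Weight-scaled inference and recalibration after training are not analyzed. Theorem 1 excludes $s=t=\infty$, where label noise can matter, and it does not explain the late rise in cross-entropy observed by Fernandez Sarmiento (2026). Under a binding per-layer cap, or when $B\asymp L^{-\theta}$, we identify the best $\mu$ only up to a constant.

## A. Infinite-Width Dynamics with Dropout

This is the linearization argument of Jacot et al. (2018) and Lee et al. (2019), with masks included. Fix $L,n,T$ and the data. A *pass* is an input together with its masks. We consider the $nT$ training passes and finitely many test passes.

We use the Master Theorem of Yang (2020). It applies to finitely many forward and backward passes through a Gaussian network with polynomially bounded nonlinearities and an independent centered readout. It states that neuron averages of polynomially bounded functions of the forward and backward vectors converge almost surely. The limits are given by the Gaussian mean-field rules, with each $W^\top$ treated as independent of $W$. Masks enter as thresholded Gaussian vectors.

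For distinct passes, the masks at layer $\ell$ contribute $\mathbb E[MM']/\rho_\ell=\rho_\ell$ in both directions. The output covariance therefore tends to $K_L(c)$, and the inner product of parameter gradients tends to $\Theta_L(c)$. A single pass has limiting output variance $1$ and a bounded gradient. The outputs are Gaussian given the last hidden layer, so they converge in law to $f_0(x)+e$.

Now move the parameters by $O(1)$ in Euclidean norm. Since $\|W^\ell\|_{\rm op}=O(\sqrt N)$, each $z^\ell$ moves by $O(1)$. Its empirical law tends to a Gaussian, and $\phi'$ is bounded and continuous almost everywhere. So the mean fourth power of the change in $\phi'(z_i^\ell)$ tends to zero, uniformly over such moves. By Cauchy–Schwarz, the fourth-moment bounds at initialization and backward induction, each vector $\sqrt N\,\partial z^{L+1}/\partial z^\ell$ moves by $o(\sqrt N)$. Hence the parameter gradient moves by $o(1)$.

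By induction on steps, the parameter displacement is a combination of the initial gradients of *earlier* passes, up to $o_P(1)$. Each new pass has fresh masks, so only the kernel between distinct passes appears. This gives (2). A test pass returns $f_T(x)$ plus independent noise, which averaging over test masks removes.

## B. The Deep Kernel under an Arbitrary Schedule

### B.1 Orbits and the Abel Function

Take $c\in[0,1]$ and write $w=(1-c)^{-1/\theta}$, $m_\ell(c)=1-K_\ell(c)$ and $G=F''/F'$. Strict convexity gives $F(0)>0$, and $K_\ell\ge F(0)/2$ for $\ell\ge1$.

The function $\psi'$ is increasing and concave. The monotone density theorem (Bingham et al., 1987, §1.7) allows a power asymptotic to be differentiated when the derivative is monotone. Thus $\psi'\sim\delta\kappa m^{\delta-1}$ and $\psi''\sim\delta(\delta-1)\kappa m^{\delta-2}$. It follows that $G(1-m)\lesssim m^{\delta-2}$ on $(0,1]$. On $(0,1-F(0)/2]$ we have $G(1-m)\asymp m^{\delta-2}$, and $\log G(1-m)$ is uniformly continuous in $\log m$.

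Let $\Gamma(m)=m-\psi(m)$. It is increasing, concave and 1-Lipschitz, with $\Gamma(0)=0$ and $\Gamma\le1-\sigma^2$. By (1),

$$m_\ell=h_\ell+\rho_\ell\Gamma(m_{\ell-1})\in\big[\Gamma(m_{\ell-1}),\ \Gamma(m_{\ell-1})+h_\ell\big].\tag{7}$$

Let $m_\ell^\circ$ be the orbit without dropout. Induction and the subadditivity of $\Gamma$ give

$$m_\ell^\circ\le m_\ell\le m_\ell^\circ+H_\ell,\qquad m_\ell\le m_j^\circ(0)+H_\ell-H_{\ell-j},\qquad m_\ell(0)-m_\ell(1)\le m_\ell^\circ(0).\tag{8}$$

The increment $\Gamma(m)^{-1/\theta}-m^{-1/\theta}$ is $\asymp1$ on $(0,1]$ and tends to $\kappa/\theta$ at zero. Hence

$$m_\ell^\circ(c)\asymp(w+\ell)^{-\theta},\qquad m_\ell^\circ(c)\sim(\kappa\ell/\theta)^{-\theta}\ \text{ for fixed }c<1.\tag{9}$$

By the mean value theorem,

$$1-\psi'(m_j^\circ)\le\frac{\psi(m_{j+1}^\circ)}{\psi(m_j^\circ)}\le1-\psi'(m_{j+1}^\circ).$$

So $(F^{\circ\ell})'(c)/\psi(m_\ell^\circ(c))$ is nonincreasing in $\ell$ and lies between $F'(c)/\psi(1-c)$ and $1/\psi(1-c)$.

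The denominator in (4) is $\psi(m_\ell^\circ(0))\sim\psi(m_\ell^\circ(c))$. The derivatives of the quotients in (4) therefore converge on $[0,1)$. They have nonnegative coefficients, so by Vitali's theorem they converge throughout the unit disc. Thus $\tau$ exists, has nonnegative coefficients, solves Abel's equation, and satisfies

$$(F^{\circ\ell})'(c)\sim\tau'(c)\,\psi(m_\ell^\circ(0)),\qquad \tau'(c)\asymp w^{\theta+1}.\tag{10}$$

Put $P_{i,j}=\prod_{\ell=i+1}^j\rho_\ell F'(K_{\ell-1})=K_j'/K_i'$. The same bounds show that, without dropout,

$$P_{i,j}^\circ(c)\asymp\Big(\frac{w+i}{w+j}\Big)^{\theta+1}.\tag{11}$$

### B.2 A Distortion Bound

Induction in (1) gives

$$\Theta_j=\sum_{i=0}^jK_iP_{i,j},\qquad \Theta_L'=K_L'S,\qquad S=L+1+\sum_{j=0}^{L-1}S_j,\quad S_j=G(K_j)\Theta_j.\tag{12}$$

Since $\Theta_j\le j+1$ and $m_j\ge m_j^\circ$, every schedule satisfies

$$S_j(c)\lesssim(j+1)(w+j)^{\theta-1}.\tag{13}$$

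**Lemma 5.** *Let $J\ge1$, suppose $m_J(c)>0$, and put $r_\ell=\log(m_\ell(0)/m_\ell(c))$. For $J\le i\le j\le L$,*

$$0\le r_i\le r_J,\qquad 1\le P_{i,j}(c)/P_{i,j}(0)\le e^{Cr_J}.$$

*For each $\varepsilon>0$ there is $r>0$, independent of the schedule, such that $|S_j(c)/S_j(0)-1|\le\varepsilon$ whenever $r_J\le r$ and $j\ge J/r$.*

*Proof.* Since $\psi''$ is nonincreasing,

$$(\psi(m)/m)'=m^{-2}\int_0^my\,\psi''(y)\,dy\ge\psi''(m)/2 .$$

Hence, for $m\le\tilde m$,

$$\log\frac{\Gamma(\tilde m)}{\Gamma(m)}\le\log\frac{\tilde m}m-\frac12\big(\psi'(\tilde m)-\psi'(m)\big).\tag{14}$$

Adding the same $h_\ell$ to two positive numbers brings their ratio closer to one. So $r_\ell$ is nonincreasing, and

$$\sum_{J\le\ell<L}\big[\psi'(m_\ell(0))-\psi'(m_\ell(c))\big]\le2r_J .$$

As $F'(1-m)=1-\psi'(m)\ge F'(0)$, the bound on $P$ follows.

Next, write $\Theta_j=\Theta_JP_{J,j}+\sum_{J<i\le j}K_iP_{i,j}$. Each summand is $\gtrsim P_{J,j}$, so the first term is $O(J/(j-J))$ times the sum. Also $K_i(c)/K_i(0)=1+O(r_J)$. Therefore $\Theta_j(c)/\Theta_j(0)=1+O(r)$. The uniform continuity of $\log G$ handles the other factor of $S_j$. ∎

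### B.3 The Data Scale

Let $\tau_L=(\Theta_L-\Theta_L(0))/\beta$. It has nonnegative coefficients, and $\tau_L(1)=\mu$.

**Proposition 6.** *For every schedule, $\Theta_L(1)\asymp\Theta_L(0)$, $\mu\asymp\ell_*$, and $|\tau_L(c)|\lesssim(1-|c|)^{-1/\theta}$ on $(-1,1)$. If $\ell_*\to\infty$, then $\tau_L\to\tau$ and $\tau_L'\to\tau'$ on $(-1,1)$.*

*Proof. Layers up to $\ell_*$.* By definition, $H_{\ell_*-1}\lesssim\ell_*^{-\theta}$ and $\prod_{\ell\le\ell_*}\rho_\ell\asymp1$. For $\ell<\ell_*$, (8) and the subadditivity of $\psi'$ give

$$0\le\psi'(m_\ell)-\psi'(m_\ell^\circ)\le\psi'(H_\ell)\lesssim1/\ell_* .$$

Hence $P_{i,j}\asymp P_{i,j}^\circ$ for $j\le\ell_*$. By (11) and (12), $\Theta_j(c)\asymp j$ for $1\le j\le\ell_*$. For $1\le j<\ell_*$ we also have $m_j(c)\lesssim j^{-\theta}$, so $S_j(c)\gtrsim j^\theta$.

*Later layers.* Suppose $\ell_*<L$. Before layer $\ell_*$ we have $m_\ell(1)\lesssim\ell_*^{-\theta}$, so the factors $\rho_\ell\Gamma(m)/m$ along this orbit have product $\gtrsim1$. Then (7) gives $m_{\ell_*}(1)\gtrsim H_{\ell_*}\ge\ell_*^{-\theta}$. By the last bound in (8), $r_{\ell_*}\lesssim1$ for all $c\in[0,1]$.

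By Lemma 5, for $\ell_*\le i\le j$ each of $m_j$, $P_{i,j}$, $\Theta_j$ and $S_j$ is comparable to its value at $c=0$. In particular $\Theta_L(1)\asymp\Theta_L(0)$. When $\ell_*=L$, this already follows from the first step.

*Combining the two ranges.* With (11) and (13), we obtain

$$\frac{K_L'(c)}{K_L'(0)}\asymp\frac{w^{\theta+1}}{(1+w/\ell_*)^{\theta+1}},\qquad 1\lesssim\frac{S(c)}{S(0)}\lesssim(1+w/\ell_*)^{\theta-1}.\tag{15}$$

Thus $\beta\asymp\Theta_L'(0)$. Since $dc=\theta w^{-\theta-1}dw$,

$$(1+w/\ell_*)^{-\theta-1}\lesssim\frac{d\tau_L}{dw}\lesssim(1+w/\ell_*)^{-2}.$$

Integration gives $\mu\asymp\ell_*$ and $\tau_L(c)\lesssim w$. For negative $c$, use $|\tau_L(c)|\le\tau_L(|c|)$.

*Convergence.* Let $\ell_*\to\infty$ and fix $c\in[0,1)$. For fixed $J$ we have $H_J\to0$, so $K_J\to F^{\circ J}$ together with its derivative. By (9), the limit of $r_J$ tends to zero as $J\to\infty$. Lemma 5 and (10) then give $K_L'(c)/K_L'(0)\to\tau'(c)/\tau'(0)$.

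The terms $S_j$ with $j<J/r$ have bounded sum, whereas $S\ge L\to\infty$. So Lemma 5 also gives $S(c)/S(0)\to1$. Integrating over $[0,F(0)]$ and using $\tau(F(0))=1$, we find $\beta/\Theta_L'(0)\to1/\tau'(0)$. Hence $\tau_L'\to\tau'$ on $[0,1)$, and Vitali's theorem finishes the proof. ∎

### B.4 The Time Scale

We complete the proof of Theorem 2. By Proposition 6 and (12),

$$\omega\asymp\frac{\Theta_L(0)}{\Theta_L'(0)}\asymp\frac1{S(0)}\sum_{i=1}^L\frac1{K_i'(0)}.\tag{16}$$

Dropout only lowers $K_i'(0)$, so $1/K_i'(0)\gtrsim i^{\theta+1}$. Also $S(0)\lesssim L^{\theta+1}$ by (13). Hence $\omega\gtrsim L$. Without dropout both estimates are two-sided, so $\omega\asymp L$.

For the upper bound, apply (14) to $m_\ell(0)$ and $m_\ell^\circ(0)$. By (7), their log-ratio gains at most $h_\ell/m_\ell^\circ(0)\lesssim\ell^\theta p_\ell$ at layer $\ell$. Summing as in Lemma 5 shows that every $m_\ell(0)$ and $P_{i,j}(0)$ is within a factor $\exp(C\sum\ell^\theta p_\ell)$ of its value without dropout. By (16), so is $\omega$, up to constants.

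Finally, let the schedule be nondecreasing. We may assume $L\ge2\ell_*$. For $\ell\ge\ell_*$ we have $p_\ell\ge H_{\ell_*}/\ell_*\ge\ell_*^{-\theta-1}$. Put $\underline m=\varepsilon\ell_*^{-\theta}$. For a small constant $\varepsilon$, we have $m_{\ell_*}(0)\ge\underline m$ and

$$h_\ell+\rho_\ell\Gamma(\underline m)\ge\underline m-C\varepsilon^\delta\ell_*^{-\theta-1}+p_\ell(1-\sigma^2-\underline m)\ge\underline m.$$

So $m_\ell(0)\ge\underline m$ and $\psi'(m_\ell(0))\gtrsim1/\ell_*$ for all $\ell\ge\ell_*$. It follows that $1/K_i'(0)\gtrsim\ell_*^{\theta+1}e^{i/(C\ell_*)}$ for $i\ge\ell_*$. The last $\ell_*$ terms of (16) give

$$\omega/L\gtrsim(\ell_*/L)^{\theta+2}e^{L/(C\ell_*)}\gtrsim e^{L/(2C\ell_*)}.\qquad∎$$

## C. Proof of the Scaling Collapse

**The limiting operator.** Let $k_L(x,x')=\tau_L(c(x,x'))$ and $k(x,x')=\tau(c(x,x'))$. We have $1-|c(x,x')|\ge(1-\sigma^2)(1-|x\cdot x'|)$. By (3) and Proposition 6, these kernels have a common square-integrable bound. Under the hypothesis of (ii) we have $\ell_*\to\infty$, so $k_L\to k$ in $L^2$.

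Let $\mathcal A$ be the Hilbert–Schmidt operator with kernel $k$, acting on functions of $(X,Y)$. Its compression to mean-zero functions extends $A$ and annihilates $Y-f^*(X)$.

Since $\tau(1-)=\infty$, infinitely many coefficients of $\tau$ are positive. Abel's equation and $F(0),F'(0)>0$ then make every coefficient of positive degree positive. Hence

$$\langle v,\mathcal Av\rangle=\sum_j\alpha_j\,\|\mathbb E\,v(X)X^{\otimes j}\|^2,\qquad \alpha_0\ge0,\quad\alpha_j>0\ \ (j\ge1).$$

Polynomials are dense, so $A$ is positive and injective on mean-zero functions of $X$.

**The recursion.** Give $\mathbb R^n$ the inner product $\frac1n\sum_iv_iv_i'$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. As in Koltchinskii and Giné (2000), we separate the diagonal. Let $D_{ij}=k_L(x_i,x_j)/n$ for $i\ne j$, and $D_{ii}=0$. Define $E:\mathbb R^n\to L^2$ by $Ev=\frac1n\sum_ik_L(\cdot,x_i)v_i$. Both operators have expected squared Hilbert–Schmidt norm at most $\|k_L\|_{L^2}^2$, so their norms are $O_P(1)$.

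Put $\gamma=\eta\beta$ and $\Lambda=\Theta_L(0)/\beta$. By Theorem 2 and Proposition 6, $\gamma\le1/\omega\to0$ and $\Lambda\asymp\omega\to\infty$. The Gram matrix of $\Theta_L$, divided by $n\beta$, is

$$Z=\Lambda(I-\Pi)+D+\frac\mu nI,\qquad 0\preceq Z\preceq\gamma^{-1}I.$$

By (8), $f_0=\zeta+\tilde f_0$, where $\zeta$ is a Gaussian constant and $\tilde f_0$ has pointwise variance $K_L(1)-K_L(0)\to0$. Let $\tilde y_i=y_i-f_0(x_i)$. Solving (2) gives

$$f_T=f_0+\Lambda\langle\mathbf 1,v\rangle+Ev,\qquad v=\hat g(Z)\tilde y-v^e,$$

where

$$\hat g(y)=\frac{1-(1-\gamma y)^T}y\le\min(\gamma T,1/y),\qquad v^e=\gamma\sum_{k<T}(I-\gamma Z)^{T-1-k}e_k .$$

By independence of the noises, $\mathbb E_e\|v^e\|^2\le\gamma\|\hat g(Z)\|$.

**Part (i).** If $t=0$, then $\|\hat g(Z)\|\le\gamma T\to0$. If $s=0$, then $Z\succeq\mu/n-\|D\|\to\infty$, and again $\|\hat g(Z)\|\to0$. In both cases $v\to0$, so $f_T$ is a constant plus $o_P(1)$ in $L^2$. This proves (i).

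**Part (ii).** Now $\mu\to\infty$ and $s>0$, so $n\to\infty$.

*Step 1: the spectrum.* Truncating the power series of $\tau$ approximates $k$ in $L^2$ by bounded positive semidefinite kernels. Removing the diagonal from their normalized Gram matrices costs $O(1/n)$. Hence $D\succeq-o_P(1)$ and $Z\succeq1/s-o_P(1)$.

The functions $\hat g$ converge to $g_t$ uniformly on $[0,1/\gamma]$ if $t<\infty$, and on $[1/(2s),1/\gamma]$ if $t=\infty$. Therefore $v=g_t(Z)\tilde y+o_P(1)$.

*Step 2: removing the constant mode.* Let $Z_\Pi$ be the compression of $Z$ to $\mathbf 1^\perp$. Since $\Lambda\to\infty$, block inversion gives

$$(Z+I)^{-1}=(Z_\Pi+I)^{-1}\Pi+o_P(1)$$

in norm. On the relevant spectral range, $g_t(y)$ is a continuous function of $1/(1+y)$ that vanishes when $1/(1+y)=0$. Polynomial approximation gives $v=g_t(Z_\Pi)\Pi y+o_P(1)$.

*Step 3: the law of large numbers.* For a square-integrable function $\varphi(X,Y)$, let $[\varphi]$ be its vector of sample values. In probability,

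$$\|D[\varphi]-[\mathcal A\varphi]\|\to0,\qquad \|E[\varphi]-\mathcal A\varphi\|_{L^2}\to0 .$$

Indeed, for bounded $\varphi$ both mean squares are at most a constant times $\|\varphi\|_\infty^2(\|k_L\|_{L^2}^2/n+\|k_L-k\|_{L^2}^2)$. The general case follows by truncation.

Iterating handles polynomials in $Z_\Pi$. Since $\|Z_\Pi\|=O_P(1)$, a second polynomial approximation gives

$$v=[v_\infty]+o_P(1),\qquad v_\infty=g_t(A+1/s)(Y-\mathbb EY),\qquad Ev\to\mathcal Av_\infty .$$

*Step 4: the intercept.* We have $Zv=\tilde y-(I-\gamma Z)^T\tilde y-Zv^e$. Splitting the spectrum at $\Lambda/2$ gives

$$\|(I-\gamma Z)^T\mathbf 1\|\le e^{-\gamma T\Lambda/2}+\frac2\Lambda\|(Z-\Lambda)\mathbf 1\|\to0 .$$

The conditional variance of $\langle\mathbf 1,Zv^e\rangle$ is at most $1/n$, because $\sum_ky^2(1-y)^{2k}\le1$ on $[0,1]$. Hence $\langle\mathbf 1,Zv\rangle=\mathbb EY-\zeta+o_P(1)$.

The definition of $Z$ and $\mathbb Ev_\infty=0$ also give $\langle\mathbf 1,Zv\rangle=\Lambda\langle\mathbf 1,v\rangle+\mathbb E[\mathcal Av_\infty]+o_P(1)$. Comparing the two expressions,

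$$f_T\to\mathbb EY+\mathcal Av_\infty-\mathbb E[\mathcal Av_\infty]=\mathbb EY+A\,g_t(A+1/s)(f^*-\mathbb EY).$$

Expanding in the eigenbasis of $A$ gives $\mathcal E\to\mathcal R(s,t)$. ∎

## D. Solution of the Scheduling Problem

### D.1 The Continuum Limit

Let $H\not\equiv0$ be nonnegative, nondecreasing and right-continuous on $(0,\infty)$. Consider the orbits

$$a(u)=H(u)-\int_0^ua^\delta,\qquad db=dH-b^\delta du,\qquad b(0+)=\infty .\tag{17}$$

The first is unique by Gronwall's inequality. Comparison gives

$$(\theta/u)^\theta\le b(u)\le(\theta/u)^\theta+H(u).$$

Two solutions for $b$ therefore differ at $u$ by at most $H(u')(u'/u)^{\theta+1}$ for every $u'<u$, so $b$ is unique too.

Put $\Delta=b-a>0$, so that $\Delta'=-(b^\delta-a^\delta)\le-\delta a^{\delta-1}\Delta$. Since $H\not\equiv0$, there is $u_0$ such that $a(u)\ge(\theta/(u+u_0))^\theta$ for large $u$. Hence $\Delta=O(u^{-\theta-1})$ and $b/a\to1$ as $u\to\infty$.

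Define $Q$ and $\mathcal M$ by

$$(\log Q)'=\delta b^{\delta-1}-\frac{b^\delta-a^\delta}{b-a},\qquad Q(u)\sim\frac u\theta\ \ (u\to0),\qquad \mathcal M(H)=Q(\infty).\tag{18}$$

The next proof shows that these objects exist. Its constants may also depend on the bound in the hypothesis.

**Proposition 7.** *Let $\ell_0\to\infty$ and $L/\ell_0\to\infty$, and put $B=(\kappa\ell_0)^{-\theta}$. Suppose that every window of $\lceil\ell_0\rceil$ layers carries total field $O(B)$, and that $H_{\lfloor u\ell_0\rfloor}/B\to H(u)$ at the continuity points of $H\not\equiv0$. Then $\mu/\ell_0\to\mathcal M(H)\in(0,\infty)$.*

*Proof.* The hypotheses give $\ell_*\asymp\ell_0$.

*Orbits.* The increments of $m_\ell-H_\ell$ are $-\psi(m_{\ell-1})-p_\ell\Gamma(m_{\ell-1})$. We have $m_\ell=O(B)$ on compact ranges of $u=\ell/\ell_0>0$, and down to $u=0$ when $c=1$. On such ranges the terms $p_\ell\Gamma$ sum to $O(B^2)$. Also $\ell_0\psi(By)/B\to y^\delta$ locally uniformly. By Arzelà–Ascoli, (8), (9) and uniqueness in (17),

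$$m_{\lfloor u\ell_0\rfloor}(1)/B\to a(u),\qquad m_{\lfloor u\ell_0\rfloor}(0)/B\to b(u)$$

at the continuity points of $H$.

*The factor $K'$.* Let

$$Q_\ell=\frac{\tau'(0)}{\ell_0}\,\frac{K_\ell(1)-K_\ell(0)}{K_\ell'(0)} .$$

Then $Q_{\ell+1}/Q_\ell=(1-\overline{\psi'})/(1-\psi'(m_\ell(0)))$, where $\overline{\psi'}$ is the average of $\psi'$ over $[m_\ell(1),m_\ell(0)]$. Since $\ell_0\psi'(By)\to\delta y^{\delta-1}$ locally uniformly, the increments of $\log Q_\ell$ over compact ranges of $u>0$ converge to those in (18).

For $J=\lfloor u\ell_0\rfloor$ with $u$ small, the first step of Proposition 6 gives

$$K_J'(0)=e^{O(J\psi'(H_J)+H_J)}(F^{\circ J})'(0).$$

With (8)–(10), this yields $Q_J=(1+O(u)+o(1))\,u/\theta$. So $Q$ exists and $Q_{\lfloor u\ell_0\rfloor}\to Q(u)$.

For large $u$, the quantity $r_J$ of Lemma 5 is small uniformly in $c$, because $b/a\to1$. That lemma gives $1\le Q_L/Q_J\le e^{Cr_J}$. Hence $Q_L\to Q(\infty)<\infty$.

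*The factor $S$.* By (8), $m_j(0)=O(B)$ for $j\ge\ell_0$. For $j\ge3\ell_0$ it follows that $G(K_j(0))\gtrsim\ell_0^{\theta-1}$ and $\Theta_j(0)\gtrsim\ell_0$. Thus $S(0)\gtrsim L\ell_0^\theta\gg\ell_0^{\theta+1}$.

Given $\varepsilon$, take $r$ from Lemma 5, and let $J$ be a large multiple of $\ell_0$ with $r_J\le r$. Apply that lemma for $j\ge J/r$ and (13) for $j<J/r$. Uniformly in $c$,

$$|S(c)/S(0)-1|\le\varepsilon+o(1)\,(1+w/\ell_0)^{\theta-1}.$$

Finally,

$$\frac\mu{\ell_0}=\frac{\tau_L'(0)}{\ell_0}\int_0^1\frac{K_L'(c)}{K_L'(0)}\,\frac{S(c)}{S(0)}\,dc=Q_L+O(\varepsilon)+o(1),$$

by (15) and $\tau_L'(0)\to\tau'(0)$. ∎

A first-layer mask has $H\equiv1$, $a=(1+u/\theta)^{-\theta}$, $b=(u/\theta)^{-\theta}$ and $Q=\Delta/b^\delta$. Thus $\mathcal M=\theta$, as used in Sec. 3.3.

For a constant field $h$ on an initial block much longer than $h^{-\nu}$, take $\ell_0=(\kappa^\theta h)^{-\nu}$. Then $H(u)=u$ and $\mu\sim\mathcal M(H)(\kappa^\theta h)^{-\nu}$. Comparing $h=\bar h/f$ with $h=\bar h$ proves (6).

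### D.2 Minimizing $\mathcal M$

Suppose $H(\infty)\le1$. The gap $\Delta$ decreases strictly from $\infty$ to $0$, and we use it as the independent variable. Put $q=a/b\in[0,1)$. Then $-d\Delta=b^\delta(1-q^\delta)\,du$, and $u/\theta\sim\Delta^{-1/\theta}$ as $u\to0$. Equations (18) and (17) become

$$\log\mathcal M(H)=\lim_{R\to\infty}\Big[\int_0^R\Big(\frac{\delta(1-q)}{1-q^\delta}-1\Big)\frac{d\Delta}\Delta-\frac{\log R}\theta\Big],\tag{19}$$

$$1\ge\int_0^\infty a^\delta\,du=\int_0^\infty\frac{q^\delta}{1-q^\delta}\,d\Delta .\tag{20}$$

Neither integrand contains a derivative of $q$, so we can minimize pointwise. Adding $1/\theta$ times (20) to (19) gives

$$\log\mathcal M(H)+\frac1\theta\ge\lim_{R\to\infty}\Big[\int_0^R\mathcal L(q,\Delta)\frac{d\Delta}\Delta-\frac{\log R}\theta\Big],\qquad \mathcal L=\frac{\delta(1-q)+\Delta q^\delta/\theta}{1-q^\delta}-1.\tag{21}$$

Differentiating,

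$$\partial_q\mathcal L=\frac{\delta q^{\delta-1}}{\theta(1-q^\delta)^2}\big(\Delta-\Delta_*(q)\big),\qquad \Delta_*(q)=\theta q^{1-\delta}-\theta-1+q .$$

Since $\Delta_*'=1-q^{-\delta}$, the function $\Delta_*$ decreases from $\infty$ to $0$ on $(0,1)$. So $\mathcal L(\cdot,\Delta)$ has a unique minimizer, given by $\Delta_*(q)=\Delta$.

This minimizer comes from an admissible schedule. Write

$$\mathcal H(q)=\theta\Big(1-\frac{1-q^{2-\delta}}{1-q}\Big),\qquad \mathcal H(q)-q=\frac{q\,\Delta_*(q)}{1-q}.$$

Concavity of $q^{2-\delta}$ makes $\mathcal H$ nondecreasing, and $\mathcal H(1-)=1$. The difference $\mathcal H(q)-q$ is asymptotic to $\theta q^{2-\delta}$ at zero and to $\delta(1-q)/2$ at one. Since $\delta(2-\delta)<1<\delta$, (5) defines an increasing bijection $q:(0,\infty)\to(0,1)$.

Set $a=\mathcal H(q)-q$ and $b=a/q$. Then $q'=a^\delta$, so $a=H^*-\int_0^ua^\delta$. Also $b-a=\Delta_*(q)$, whose derivative in $u$ is $(1-q^{-\delta})a^\delta=a^\delta-b^\delta$. Thus $(a,b)$ solves (17) for $H^*$. It minimizes $\mathcal L$ pointwise and gives equality in (20).

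By (21), $\mathcal M(H)\ge\mathcal M(H^*)=:\mathcal M_\delta$. Equality forces $\Delta=\Delta_*(q)$ almost everywhere. Then $\Delta$ solves the same separable equation from $\Delta(0+)=\infty$ as it does for $H^*$. This determines $a$, so $H=H^*$.

For $\delta=2$ we have $H^*\equiv1$ and $\mathcal M_2=\theta=1$. For $\delta=3/2$, put $q=y^2$, so that $\Delta_*=(1-y)^2(2+y)/y$. Then (19) reads

$$\log\mathcal M_{3/2}=\lim_{y_0\to0}\Big[\int_{y_0}^1\Big(\frac1{2y}+\frac3{2(2+y)}\Big)dy-\frac12\log\frac2{y_0}\Big]=\log\frac{3\sqrt3}4 .$$

### D.3 Proof of Theorem 4

By Helly's theorem, every subsequence has a further subsequence along which $H_{\lfloor u\ell_0\rfloor}/B$ converges to some $H\le1$ at its continuity points. If $H\equiv0$, then $\ell_*/\ell_0\to\infty$, and so $\mu/\ell_0\to\infty$. Otherwise Proposition 7 gives $\mu/\ell_0\to\mathcal M(H)\ge\mathcal M_\delta$, with equality only for $H=H^*$. This proves (i).

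For (ii), pass to subsequences along which $n/\mu\to s$ and $\eta\beta T\to t$. By (i), $s\le s_0/\mathcal M_\delta$. Theorem 1 and the strict monotonicity of $\mathcal R$ give the bound and its equality case.

It remains to bound $\omega$ for $H_\ell=BH^*(\ell/\ell_0)$. If $\delta=2$, then $\sum_\ell\ell^\theta p_\ell=p_1$. In general $1-H^*(u)\le1-q(u)=O(u^{-\theta})$, and summation by parts gives $\sum_\ell\ell^\theta p_\ell\lesssim1+\log(L/\ell_0)$. Theorem 2 gives the stated bounds. ∎
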